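\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}

\title{Consistency of Nearest Neighbor Classification\\ on SMOTE-Balanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SMOTE followed by a nearest neighbor vote is a standard way to classify imbalanced data, yet it has not been known when this procedure approaches the best balanced risk. Suppose that SMOTE with $k$ neighbors enlarges $n$ minority points in $\R^d$, $d\ge2$, to match $N$ majority points, and that the classifier uses $K$ neighbors. We prove that the procedure is consistent for all class densities if and only if $K\to\infty$, $K/N\to0$, $k/n\to0$ and $k^{d+1}(Kn/N)^{d-1}\to\infty$. Without densities, no choice of these sequences is always consistent, so Stone's theorem does not survive SMOTE. Finally, we obtain fast rates under smoothness and margin conditions, uniformly in the imbalance ratio. This resolves open problems posed by Ahmad, Kalan, Portier and Stupfler.
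\end{abstract}

\section{Introduction}

When one class is much rarer than the other, a vote among nearest neighbors seldom predicts it. The most common remedy is the Synthetic Minority Over-sampling Technique (SMOTE) \cite{Chawla}. It joins each minority point to its $k$ nearest minority neighbors and samples new points from the resulting segments until the classes have equal size.

For independent data, Stone's theorem \cite{Stone} guarantees that the $K$-nearest neighbor rule is consistent for every distribution, provided that $K$ grows more slowly than the sample size and tends to infinity. It does not apply after SMOTE. The synthetic points are dependent, and they lie on a one-dimensional graph. Knowing that one synthetic point has nearly the right law does not help, because the vote takes place in a shrinking ball which may miss the graph altogether.

Ahmad et al.\ \cite{Ahmad} proved an excess risk bound for a kernel classifier trained on samples from a kernel density estimate. At the end of their Section~3.2 they list three open problems: to treat the $K$-nearest neighbor rule, to obtain fast rates under a margin condition, and to extend the analysis to SMOTE. We address all three, and we determine exactly when consistency holds. Let $n$ and $N$ be the sizes of the minority and majority samples, and let $L=Kn/N$. Our contributions are the following.

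\begin{enumerate}
\item \textbf{Exact Consistency Threshold:} For $d\ge2$, the rule is consistent for all densities exactly when $K\to\infty$, $K/N\to0$, $k/n\to0$ and $k^{d+1}L^{d-1}\to\infty$. For $d=1$ the last condition becomes $k+L\to\infty$ (Theorem~\ref{thm:iff}). If $d\ge2$ and $k^{d+1}L^{d-1}$ tends to zero instead, the rule stops predicting the minority class wherever the classes overlap (Corollary~\ref{cor:collapse}).

\item \textbf{Failure of Universal Consistency:} For $d\ge2$, every choice of the parameter sequences is inconsistent for some compactly supported distributions (Theorem~\ref{thm:stone}).

\item \textbf{Fast Rates:} For smoothness $\beta\le2$ and margin exponent $\alpha$, the excess risk is $O(n^{-\beta(1+\alpha)/(2\beta+d)})$ for a suitable $K$ and every $k\le n^{\beta/(2\beta+d)}$ (Theorem~\ref{thm:rate}). We prove a matching lower bound for all classifiers when $\alpha\beta\le1$ (Theorem~\ref{thm:lower}).
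\end{enumerate}

In practical terms, the default $k=5$ requires $K$ to be much larger than the imbalance ratio $N/n$. This is exactly the requirement for plain duplication of the minority points. A growing $k$ relaxes it by the factor $k^{(d+1)/(d-1)}$, and by no more.

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:main} treats consistency, Section~\ref{sec:rates} treats rates, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:lit}

Much of the theory of SMOTE concerns a single synthetic point. Elreedy et al.\ \cite{Elreedy} computed its density. Sakho et al.\ \cite{Sakho} proved that its law converges to the minority law when $k/n\to0$, and described a bias at the boundary of the support. Kamalov et al.\ \cite{Kamalov} showed, on the line and without bounded support, that its distance from its seed tends to zero in probability.

Two recent papers bound the risk of the resulting classifier. For empirical risk minimization over Lipschitz classes, Ahmad et al.\ \cite{Ahmad} and Xia and Klusowski \cite{Xia} obtain bounds in which SMOTE with fixed $k$ costs an additional term of order about $n^{-1/d}$. These bounds do not cover nearest neighbor rules. The nonparametric rate $n^{-2/(d+4)}$ in \cite{Ahmad} is proved under Sobolev conditions, for a kernel rule with kernel-based oversampling. Our rates use instead H\"older and strong density conditions, as in Audibert and Tsybakov \cite{AT}. They are faster than $n^{-1/d}$ when, for example, $\alpha=\beta=1$ and $d\ge3$.

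Nearest neighbor rules for imbalanced data are better understood when no synthetic points are created. Khim et al.\ \cite{Khim} studied class weights, and Hang et al.\ \cite{Hang} studied undersampling. Aghbalou et al.\ \cite{Aghbalou} moved the voting threshold and found a sufficient condition for consistency in terms of the product of $K$ and the minority probability, which corresponds to our $L$.

We use several classical tools: the $L^1$ method of Devroye and Gy\"orfi \cite{DG}, Stone's covering by cones and its combination with martingale inequalities \cite{Stone,DGL}, and the margin arguments of \cite{MT,AT}.

\section{Main Results}\label{sec:main}

Let $X_1,\dots,X_n\sim P_1$ and $Y_1,\dots,Y_N\sim P_0$ be independent points in $\R^d$, where $N\ge n$. For $1\le k<n$, write $i\to j$ if $X_j$ is one of the $k$ nearest neighbors of $X_i$, with ties broken by index. We call the segment from $X_i$ to $X_j$ an \emph{edge} with \emph{seed} $X_i$. Given the data, SMOTE samples from the measure
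\[
\nu(A)=\frac1{nk}\sum_{i\to j}\int_0^1\one\{X_i+\lambda(X_j-X_i)\in A\}\,d\lambda .
\]

\begin{algorithm}
\caption{SMOTE followed by the $K$-nearest neighbor rule}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the two samples, $k$, $K=2q-1$ with $1\le q\le N$, and $0\le m\le\min(n,N/2)$
\State Draw $N-m$ points independently from $\nu$
\State Give label $1$ to these points and to $X_1,\dots,X_m$, and label $0$ to $Y_1,\dots,Y_N$
\State \textbf{Return} $\hat g$, where $\hat g(x)$ is the prevailing label among the $K$ labeled points nearest to $x$
\end{algorithmic}
\end{algorithm}

The choice $m=n$ is the usual one, and $m=0$ is the version in \cite{Ahmad}. The balanced risk and the expected excess risk are
\[
R(g)=\tfrac12P_1(g=0)+\tfrac12P_0(g=1),\qquad \Ex_n=E[R(\hat g)]-\inf_gR(g).
\]
We regard $N,m,k,K$ as deterministic sequences indexed by $n$, and call the rule \emph{consistent} if $\Ex_n\to0$. If the classes have densities $f_0,f_1$, then $g^*=\one\{f_1>f_0\}$ is optimal and
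\begin{equation}\label{eq:excess}
\Ex_n=\frac12\int|f_1(x)-f_0(x)|\,P(\hat g(x)\ne g^*(x))\,dx .
\end{equation}

Balls $B(x,r)$ are closed, $\omega$ is the volume of the unit ball, and $|A|$ is the volume of $A$. The letters $C,c$ denote positive constants that do not depend on $n$. Let $S(A)$ and $M(A)$ count the points in $A$ with labels $1$ and $0$, respectively. A ball $B$ centered at $x$ either contains all $K$ voters or contains no labeled points other than voters. Therefore
\begin{equation}\label{eq:vote}
S(B)\ge q>M(B)\ \Rightarrow\ \hat g(x)=1,\qquad M(B)\ge q>S(B)\ \Rightarrow\ \hat g(x)=0 .
\end{equation}
For a radius $r$ we write
\[
\ell=nr^d,\qquad \hat S(x)=\frac{S(B(x,r))}{N\omega r^d},\qquad \hat M(x)=\frac{M(B(x,r))}{N\omega r^d}.
\]
For $\theta>0$, define $r_\theta$ by $N\theta\omega r_\theta^d=q$. When $r=r_\theta$, comparing a count with $q$ amounts to comparing $\hat S$ or $\hat M$ with $\theta$, and $L/2\le\theta\omega\ell\le L$.

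Put $h=(k/n)^{1/d}$. There are $nk$ edges, of typical length $h$. Thus a ball of radius $r\le h$ should meet about $nkhr^{d-1}=(k^{d+1}\ell^{d-1})^{1/d}$ of them. The next three lemmas show that this quantity governs the vote. The first is a quantitative form of the binomial count that goes back to \cite{CH} and is applied to SMOTE in \cite[Theorem~3.1]{Kamalov}.

\begin{lemma}\label{lem:length}
Let $P_1$ have a density $f$, let $k/n\to0$, and let $D$ be the distance from $X_1$ to its $k$-th nearest neighbor. Then $\lim_{a\to\infty}\limsup_nP(D>ah)=0$.
\end{lemma}

\begin{proof}
Let $x$ be a Lebesgue point with $f(x)>0$. The number of $X_2,\dots,X_n$ in $B(x,ah)$ is binomial with mean $(1+o(1))\omega a^df(x)k$. By Chebyshev's inequality,
\[
\limsup_nP(D>ah\mid X_1=x)\le\min\{1,\,4/(\omega a^df(x))\}.
\]
Integrate with the reverse Fatou lemma, and let $a\to\infty$.
\end{proof}

\begin{lemma}\label{lem:L1}
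Let $P_1$ have a density $f$. Suppose that $k/n\to0$, $r\to0$ and $k^{d+1}\ell^{d-1}+\ell\to\infty$. Then $\hat f(x)=\nu(B(x,r))/(\omega r^d)$ satisfies $E\|\hat f-f\|_1\to0$.
\end{lemma}

\begin{proof}
By passing to subsequences, it is enough to treat two cases.

\subsubsection*{Case 1: $\ell/k\to\infty$}
Let $\tilde f(x)=\#\{i:X_i\in B(x,r)\}/(\omega\ell)$. For every density $f$, the conditions $r\to0$ and $nr^d\to\infty$ imply $E\|\tilde f-f\|_1\to0$ \cite[Chapter~3]{DG}. A shift of length $t$ changes the uniform density on a ball of radius $r$ by at most $\min(2,Ct/r)$ in $L^1$. Moving each synthetic point back to its seed gives $E\|\hat f-\tilde f\|_1\le E\min(2,CD/r)$. This tends to zero by Lemma~\ref{lem:length}, since $r/h\to\infty$.

\subsubsection*{Case 2: $\ell/k$ is bounded}
Now the hypothesis forces both $k\to\infty$ and $k^{d+1}\ell^{d-1}\to\infty$. Since $\hat f$ is a density, $\|\hat f-f\|_1=2\int(f-\hat f)_+$. By dominated convergence, it suffices to show that $(f(x)-\hat f(x))_+\to0$ in probability at each Lebesgue point $x$ with $s=f(x)>0$.

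Fix $\varepsilon\in(0,1/2)$ and define $\rho$ by $ns\omega\rho^d=(1-\varepsilon)k$. Then $\rho\to0$ and $r=O(\rho)$. Choose $\eta>0$ with $(1+\eta)^d(1-\varepsilon)<1$. Each ball $B(y,\rho)$ with $y\in B(x,r+\rho)$ lies in one of a bounded number of balls of radius $(1+\eta)\rho$ centered in $B(x,r+\rho)$. Each of the latter contains $(1+o(1))(1+\eta)^d(1-\varepsilon)k$ sample points on average. So, with probability tending to one, none contains more than $k$. On this event, $i\to j$ whenever $|X_i-X_j|\le\rho$ and the segment $X_iX_j$ meets $B(x,r)$. Hence, on this event,
\[
\hat f(x)\ge U:=\frac1{nk}\sum_{i\ne j}w(X_i)w(X_j)\kappa(X_i,X_j),
\]
where $w=\min(1,s/f)$ and $\kappa$ is the symmetric kernel
\[
\kappa(y,y')=\frac{\one\{\varepsilon\rho\le|y-y'|\le\rho\}}{\omega r^d}\int_\varepsilon^{1-\varepsilon}\one\{y+\lambda(y'-y)\in B(x,r)\}\,d\lambda .
\]
This kernel vanishes unless $y\in B(x,r+\rho)$, and
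\begin{equation}\label{eq:kappa}
\iint\kappa=(1-2\varepsilon)(1-\varepsilon^d)\omega\rho^d,\qquad
\int\kappa(y,y')\,dy'\le\varepsilon^{-d},\qquad
\kappa\le\frac{2r^{1-d}}{\omega\varepsilon\rho}.
\end{equation}
For the first relation, integrate over $y$ with $y'-y$ and $\lambda$ fixed. For the second, note that $y'$ is confined to a ball of radius $r/\lambda$. The third holds because a chord of $B(x,r)$ has length at most $2r$.

Put $g=wf=\min(f,s)$. Then $0\le s^2-g(y)g(y')\le s|f(y)-s|+s|f(y')-s|$, so
\[
0\le\iint\big(s^2-g(y)g(y')\big)\kappa(y,y')\,dy\,dy'\le2s\varepsilon^{-d}\int_{B(x,r+\rho)}|f-s|=o(\rho^d).
\]
It follows that $E[U]\to(1-\varepsilon)(1-2\varepsilon)(1-\varepsilon^d)s$. Terms of $U$ with disjoint indices are independent. Separating the terms that share one index from those that share two, and using $g\le s$ and \eqref{eq:kappa}, we get
\begin{align*}
\operatorname{Var}U&\le\frac{C}{(nk)^2}\left[n^3\int\Big(\int\kappa\,dy'\Big)^2dy+n^2\iint\kappa^2\right]\\
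&\le\frac{Cn\rho^d}{k^2}+\frac{C(\rho/r)^{d-1}}{k^2}
\le\frac Ck+\frac{C}{(k^{d+1}\ell^{d-1})^{1/d}}\to0 .
\end{align*}
Since $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

For the converse we need a ball to miss the graph with positive probability, even if the expected number of edges that meet it is a large constant.

\begin{lemma}\label{lem:void}
Let $P_1$ be uniform on $[0,1]^d$. Suppose that $k/n\to0$ and that $k^{d+1}\ell^{d-1}+\ell$ is bounded. Then $\liminf_nP(\text{no edge meets }B(x,r))>0$ for every $x\in(0,1)^d$.
\end{lemma}

\begin{proof}
Let $t\ge r$. By rescaling a fixed covering, cover the sphere $\{|y-x|=4t\}$ by finitely many balls of radius $t/2$ centered on it. Let $F_t$ be the event that each of these balls contains at least $k+1$ sample points. We claim that
\begin{equation}\label{eq:shield}
\text{on $F_t$, an edge meeting $B(x,r)$ has its seed in $B(x,3t)$ and lies in $B(x,11t)$.}
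\end{equation}
Indeed, let $u=|X_i-x|$. One of the covering balls lies within distance $|u-4t|+t$ of $X_i$, so the edges with seed $X_i$ are no longer than that. If $u>3t$, this length is less than $u-t$, and the edges miss $B(x,r)$. If $u\le3t$, they lie in $B(x,11t)$. We now pass to subsequences.

\subsubsection*{Case 1: $k$ is constant}
Take $t=an^{-1/d}$, with a constant $a$ so large that $t\ge r$. The points $n^{1/d}(X_i-x)$ converge to a unit Poisson process, and the covering balls are disjoint from $B(x,3t)$. Thus the probability that $F_t$ occurs and $B(x,3t)$ is empty has a positive limit. Apply \eqref{eq:shield}.

\subsubsection*{Case 2: $k\to\infty$}
Here necessarily $d\ge2$. Take $t=ah$ with $\omega(a/2)^d=2$. Then $P(F_t)\to1$, and for large $n$ we have $t\ge r$ and $B(x,11t)\subset[0,1]^d$. Write the sample points in $B(x,11t)$ as $x+u_je_j$, where $u_1\ge\dots\ge u_J$ and $|e_j|=1$. Given the radii, the directions are independent and uniform. By \eqref{eq:shield}, it suffices to bound below the probability that no segment between two of these points meets $B(x,r)$.

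For $i<j$, a point of such a segment has the form $x+be_i+b'e_j$ with $b+b'\ge u_j$. Since $e_i+e_j$ is orthogonal to $e_i-e_j$, its distance from $x$ is at least $u_j|e_i+e_j|/2$. So the segment misses $B(x,r)$ unless $e_j$ lies in a cap around $-e_i$ of probability at most $C(r/u_j)^{d-1}$. With probability tending to one, $J\le Ck$. On that event, revealing the directions in order shows that the conditional probability that all segments miss is at least
\[
\prod_{j\le J}(1-p_j)_+,\qquad p_j=Ck(r/u_j)^{d-1}.
\]
In polar coordinates, $E\sum_jp_j\le Cknr^{d-1}t\le C(k^{d+1}\ell^{d-1})^{1/d}\le C$. Hence $\sum_jp_j\le C'$ with probability at least $3/4$, for some constant $C'$. Also with probability at least $3/4$, all $u_j\ge(4\omega n)^{-1/d}$, in which case $\max_jp_j\le Ck\ell^{(d-1)/d}\le Ck^{-1/d}\to0$. Thus the product is at least $e^{-2C'}$ with probability at least $1/2-o(1)$.
\end{proof}

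\begin{theorem}\label{thm:iff}
Let $d\ge1$ and $L=Kn/N$. Algorithm~\ref{alg} is consistent for every pair of densities on $\R^d$ if and only if
\begin{equation}\label{eq:cond}
K\to\infty,\qquad K/N\to0,\qquad k/n\to0,\qquad k^{d+1}L^{d-1}+L\to\infty .
\end{equation}
The last condition is equivalent to $k^{d+1}L^{d-1}\to\infty$ if $d\ge2$, and to $k+L\to\infty$ if $d=1$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:cond}, fix $\theta>0$, and let $r=r_\theta$. At a common Lebesgue point $x$ of the two densities, $\hat M(x)$ has mean $f_0(x)+o(1)$ and variance $O(1/q)$. The retained original points contribute to $\hat S(x)$ a term with mean $(m/N)f_1(x)+o(1)$ and variance $O(1/q)$. Given the data, the synthetic points contribute a term with mean $(1-m/N)\hat f(x)$ and variance at most $\theta\hat f(x)/q$.

Let $X\sim(P_0+P_1)/2$ be an independent test point. Since $X$ has a density, Lemma~\ref{lem:L1} gives $\hat f(X)\to f_1(X)$ in probability. Hence $\hat S(X)\to f_1(X)$ and $\hat M(X)\to f_0(X)$ in probability. By \eqref{eq:vote},
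\[
P\big(\hat g(X)\ne g^*(X),\ \theta\text{ lies strictly between $f_0(X)$ and $f_1(X)$}\big)\to0 .
\]
Finitely many rational values of $\theta$ account for the event $\{f_0(X)\ne f_1(X)\}$ up to an arbitrarily small probability. By \eqref{eq:excess}, $\Ex_n\to0$.

Conversely, if \eqref{eq:cond} fails, then one of the four cases below holds along a subsequence. In Cases 2--4 we let $Q$ be uniform on $[-2,-1]^d$, choose $P_1$ supported away from that cube, and set $P_0=\frac34P_1+\frac14Q$. Then $R(g)=\frac38+\frac18P_1(g=0)+\frac18Q(g=1)$, so
\begin{equation}\label{eq:mix}
\Ex_n\ge\tfrac18P(\hat g(X)=0)\quad\text{for an independent }X\sim P_1 .
\end{equation}

\subsubsection*{Case 1: $q/N\ge c$}
Let $e_1$ be the first coordinate vector and let $P_1$ be uniform on $B(0,1)$. Let $P_0$ spread mass $c/2$ uniformly on $B(3e_1,1)$ and the rest on $B(20e_1,1)$. The optimal risk is zero. For $x\in B(3e_1,1)$ we have $S(B(x,5))=N$, while $M(B(x,5))<q$ with probability tending to one. Hence $\Ex_n\ge c/4-o(1)$.

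\subsubsection*{Case 2: $q$ is constant}
Let $P_1$ be uniform on $[0,1]^d$ and let $N\omega r^d=1/2$. Since $\int S(B(x,r))\,dx=1/2$, we have $S(B(x,r))=0$ on at least half of the cube. For interior $x$, the count $M(B(x,r))$ is independent of $S$ and converges in law to a Poisson variable with mean $3/8$. By \eqref{eq:vote}, the right side of \eqref{eq:mix} stays away from zero.

\subsubsection*{Case 3: $q\to\infty$, $q/N\to0$ and $k/n\ge c$}
Let $P_1$ be uniform on $\bigcup_{j=1}^JB(je_1,\eta)$, where $\eta\le1/8$, and let $s$ be its density there. Put $A=\bigcup_{j=1}^JB(je_1,2\eta)$. The edges that stay in one ball have expected $\nu$-mass at most $(n-1)/(Jk)\le1/(Jc)$. An edge between balls $j$ and $j+l$ has length at least $l/2$, of which at most $4\eta(l+1)$ lies in $A$. Hence $E[\nu(A)]\le1/(Jc)+16\eta\le0.1$ for suitable $J$ and $\eta$. Since $m\le N/2$, we get $E[S(A)]\le0.6N$.

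Take $r=r_\theta$ with $\theta=2s/3$. Once $r\le\eta$,
\[
E[S(B(X,r))]\le s\omega r^d\,E[S(A)]\le0.9q .
\]
So $S(B(X,r))<q$ with probability at least $0.1$. Since $f_0(X)=3s/4>\theta$, we also have $M(B(X,r))\ge q$ with probability tending to one. Apply \eqref{eq:vote} and \eqref{eq:mix}.

\subsubsection*{Case 4: $q\to\infty$, $q/N\to0$, $k/n\to0$ and $k^{d+1}L^{d-1}+L$ is bounded}
Let $P_1$ be uniform on $[0,1]^d$ and $r=r_{2/3}$. Again $M(B(X,r))\ge q$ with probability tending to one. Every point with label $1$ lies on an edge. Lemma~\ref{lem:void} and Fatou's lemma give $\liminf P(S(B(X,r))=0)>0$, and we conclude as in Case 3.
\end{proof}

The same proof applies to random oversampling, where $\nu$ is the empirical measure and $\hat f=\tilde f$. In Case 4 one only needs a ball with bounded $\ell$ to contain no sample point. The resulting criterion is $K\to\infty$, $K/N\to0$ and $L\to\infty$, which coincides with \eqref{eq:cond} for bounded $k$.

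Below the threshold, the failure is not confined to special examples.

\begin{corollary}\label{cor:collapse}
Let $d\ge2$. Suppose that the first three conditions in \eqref{eq:cond} hold and that $k^{d+1}L^{d-1}\to0$. For any densities, and $X$ drawn from either class, $P(\hat g(X)=1,\ f_0(X)>0)\to0$. In particular, $E[R(\hat g)]\to1/2$ whenever $P_1\ll P_0$.
\end{corollary}

\begin{proof}
Fix $a,\theta>0$ and let $r=r_\theta$. Let $T$ be the set of points within distance $r$ of some $X_i$ or of an edge of length at most $ah$. Since $(k\ell)^{d-1}\le k^{d+1}\ell^{d-1}\to0$,
\[
|T|\le Cnk(ahr^{d-1}+r^d)=Ca(k^{d+1}\ell^{d-1})^{1/d}+Ck\ell\to0 .
\]
For $x\notin T$, the count $S(B(x,r))$ involves only synthetic points on longer edges. Their expected number is at most $NP(D>ah)$. By Markov's inequality,
\[
E\big|\{x\notin T:S(B(x,r))\ge q\}\big|\le P(D>ah)/\theta .
\]
Letting $a\to\infty$ in Lemma~\ref{lem:length} gives $P(S(B(X,r))\ge q)\to0$. Also $P(M(B(X,r))<q,\ f_0(X)>\theta)\to0$. Apply \eqref{eq:vote} and let $\theta\to0$.
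\end{proof}

\subsection{General Distributions}

Stone's theorem needs no densities, so one may hope that a small $k$ and a large $L$ remove that assumption from Theorem~\ref{thm:iff}. We show that they do not. We first record a geometric lemma. Part (a) is Stone's lemma \cite{Stone}. Part (b), needed in Section~\ref{sec:rates}, is in the spirit of the overlap bounds of \cite{MTTV}.

\begin{lemma}\label{lem:cone}
There is $\gamma=\gamma(d)$ such that, for any distinct points $X_1,\dots,X_n$:
\begin{enumerate}
\item[(a)] at most $\gamma k$ edges point to any given $X_j$;
\item[(b)] for any ball $B(x,r)$, the edges longer than $r$ that meet it have at most $\gamma k$ distinct seeds.
\end{enumerate}
\end{lemma}

\begin{proof}
Cover $\R^d$ by a bounded number of cones with apex $x$, in each of which any two unit directions differ by at most $1/2$. Two points of one cone at distances $u\ge u'$ from $x$ are within $u-u'/2$ of each other. Consider the seeds in one cone that lie outside $B(x,2r)$ and have an edge meeting $B(x,r)$. The farthest, at distance $u$, has an edge of length at least $u-r$. All the others are at distance less than $u-r$ from it, so there are at most $k-1$ others. With $x=X_j$ and $r=0$, this proves (a).

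For (b), cover $B(x,2r)$ as well, by a bounded number of sets of diameter at most $r$. If such a set contains the seed of an edge longer than $r$, then it contains at most $k$ sample points.
\end{proof}

The obstruction comes from two parallel layers of data. The voting ball contains the front layer and stops just short of the back one. SMOTE joins most front points to back points, which carries their mass out of the ball.

\begin{theorem}\label{thm:stone}
Let $d\ge2$. For all sequences $N,m,k,K$ there are compactly supported $P_0,P_1$ with $\limsup_n\Ex_n>0$. If $K\to\infty$ and $K/N\to0$, then for a dense $G_\delta$ set of probability measures $P_1$ on $[0,1]^d$ in the weak topology, the choice $P_0=\frac34P_1+\frac14Q$ gives $\limsup_n\Ex_n\ge c_d>0$.
\end{theorem}

\begin{proof}
By Cases 1 and 2 of Theorem~\ref{thm:iff}, only the second statement needs proof. Let $X\sim P_1$ be a test point. Let $\Phi_n(P_1)$ be the probability of the following event: the distances between pairs of the $X_i$ are positive and distinct, and the $q$-th nearest point to $X$ with label $0$ is strictly closer than the $q$-th nearest with label $1$. By \eqref{eq:vote} and \eqref{eq:mix}, $\Ex_n\ge\Phi_n(P_1)/8$.

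Each synthetic point is determined by a seed index, a neighbor rank and a value of $\lambda$, all independent of the data. With these fixed, the event is an open set of configurations of $X$, the $X_i$ and the $Y_j$. By the portmanteau theorem and Fatou's lemma, $\Phi_n$ is lower semicontinuous. Put
\[
a=\frac1{100},\qquad\sigma=\frac{a^2}{1+\gamma},\qquad p=\sigma+(1-\sigma)a\ge a .
\]
The sets $O_l=\bigcup_{n\ge l}\{\Phi_n>\sigma/10\}$ are open. If they are dense, Baire's theorem completes the proof with $c_d=\sigma/80$.

Let $J=\lceil2pN/(3q)\rceil$, so that $J\to\infty$. Any nonempty open set of measures contains, for all large $n$, the uniform measure on some distinct points $z_1,\dots,z_J\in(0,1)^d$. Fix such an $n$. For small $t>0$, let $P_1$ be the law of
\[
z_I+Ue_1+t^3Ve_2 .
\]
Here $e_1,e_2$ are coordinate vectors, $I,U,V$ are independent, $I$ is uniform on $\{1,\dots,J\}$, $V$ is uniform on $[0,1]$, and
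\[
U=\begin{cases}0&\text{with probability }\sigma\quad\text{(a \emph{probe} point)},\\
t&\text{with probability }(1-\sigma)a\quad\text{(a \emph{front} point)},\\
t+t^4&\text{otherwise}\quad\text{(a \emph{back} point)}.\end{cases}
\]
We call $I$ the cluster of the point. For small $t$, this measure lies in the given open set. It gives zero mass to every sphere, so distances are almost surely positive and distinct. The sets
\[
A_b=\{y:|y-z_b|\le3t,\ (y-z_b)\cdot e_1\le t+t^5\},\qquad1\le b\le J,
\]
are disjoint for small $t$, and their union $A$ satisfies $P_1(A)=p$.

We bound $E[\nu(A)]$ as $t\to0$, using the same variables $(I_i,V_i)$ and the same types for all $t$. There are four kinds of edges.
\begin{enumerate}
\item For an edge between two clusters, the fraction of its length in $A$ tends to zero uniformly.
\item Edges with a probe endpoint have expected mass at most $(1+\gamma)\sigma=a^2$, by Lemma~\ref{lem:cone}(a).
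\item For an edge within a cluster that joins a back point to a front or back point, the fraction in $A$ is at most $t^5/t^4=t$.
\item Suppose that $i\to j$ joins two front points of one cluster. Then $X_j$ is among the $k$ non-probe points of that cluster nearest to $X_i$. Squared distances between such points equal $t^6\big((V_i-V_j)^2+O(t^2)\big)$. Almost surely, for small $t$, they are ordered like $|V_i-V_j|$. This limiting order selects at most $nk$ pairs $(i,j)$, without reference to which non-probe points are in front. Each selected pair consists of two front points with conditional probability $a^2$. By the reverse Fatou lemma, these edges have expected mass at most $a^2+o(1)$.
\end{enumerate}
Thus $E[\nu(A)]\le3a^2\le0.03p$ for small $t$. Since $m\le N/2$,
\[
\frac1J\sum_{b=1}^JE[S(A_b)]\le\frac{0.53\,Np}{J}\le0.8q .
\]

Condition on $X$ being a probe point. Its cluster $b$ is uniform. The ball $B=B(X,t+t^5)$ lies in $A_b$, so $S(B)<q$ with probability at least $0.2$. Since $(t+t^5)^2\ge t^2+t^6$, the ball contains the probe and front segments of cluster $b$. So $M(B)$ is binomial with mean $3Np/(4J)=(9/8+o(1))q$ as $n\to\infty$, and $P(M(B)<q)=O(1/q)$ uniformly in small $t$. Therefore $\Phi_n(P_1)\ge\sigma(0.2-O(1/q))>\sigma/10$ if $n$ was chosen large enough. Hence each $O_l$ is dense.
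\end{proof}

In these examples the optimal rule only has to separate two distant cubes. The errors counted by $\Phi_n$ also occur under any way of breaking ties.

\section{Optimal Choice of $k$ and $K$}\label{sec:rates}

Let $0<\beta\le2$ and $H\ge1$. Let $\Sigma(\beta,H)$ consist of the functions $g:\R^d\to[0,H]$ such that
\[
|g(y)-g(x)-a_x\cdot(y-x)|\le H|y-x|^\beta\quad\text{for all }x,y,
\]
where $a_x=\nabla g(x)$ if $\beta>1$ and $a_x=0$ otherwise. If $\beta>1$, nonnegativity of $g$ at distance $g(x)^{1/\beta}$ from $x$ in the direction $-a_x$ gives
\begin{equation}\label{eq:grad}
|a_x|\le(1+H)g(x)^{1-1/\beta}.
\end{equation}
Hence, for every $\beta\le2$,
\begin{equation}\label{eq:growth}
g(y)\le C\big(g(x)+|y-x|^\beta\big).
\end{equation}
For $\alpha\ge0$, let $\mathcal P(\alpha,\beta,H)$ be the class of pairs of densities that vanish outside some measurable set $\Omega$ and satisfy the following conditions.
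\begin{itemize}
\item \emph{Smoothness:} $f_1\in\Sigma(\beta,H)$, and $f_0$ agrees on $\Omega$ with a function in $\Sigma(\beta,H)$.
\item \emph{Strong density:} $f_0+f_1\ge1/H$ on $\Omega$, and $|\Omega\cap B(x,r)|\ge\omega r^d/H$ for $x\in\Omega$ and $r\le1$.
\item \emph{Margin:} $|\{0<|f_1-f_0|\le t\}|\le Ht^\alpha$ for all $t>0$.
\end{itemize}
Given the first two conditions, the third is, up to constants, the usual noise condition \cite{MT,AT} for the balanced regression function $f_1/(f_0+f_1)$. Note that $f_1$ is smooth on all of $\R^d$ and may vanish inside $\Omega$. In this section, constants depend only on $d,\alpha,\beta,H$.

The key estimate shows that a ball of radius $r$ registers a bias of order only $r^\beta+k/\ell$, although each synthetic point is displaced by a fraction $(k/\ell)^{1/d}$ of that radius.

\begin{lemma}\label{lem:conc}
Let $P_1$ have a density $f\in\Sigma(\beta,H)$. Let $r\le1$ and $k\le\ell$. For all $x$ and all $0<t\le1$,
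\[
P\big(|\hat S(x)-f(x)|>C(r^\beta+k/\ell)+t\big)\le Ce^{-c\ell t^2}.
\]
\end{lemma}

\begin{proof}
Write $B=B(x,r)$. Ties have probability zero. For a finite set $A$, form its $k$-nearest neighbor graph, taking all ordered pairs as edges if $A$ has at most $k$ points. Define
\[
G(A)=\frac1k\sum_{y\to y',\ |y-y'|\le r}\ \int_0^1\one\{y+\lambda(y'-y)\in B\}\,d\lambda,
\]
and let $G=G(\{X_1,\dots,X_n\})$. By Lemma~\ref{lem:cone}(b),
\begin{equation}\label{eq:long}
0\le n\nu(B)-G\le\gamma k .
\end{equation}

\subsubsection*{Step 1: Fluctuations of $G$}
The value $G(A)$ depends only on $A\cap B(x,3r)$. Adding a point creates at most $k$ outgoing and $\gamma k$ incoming edges, and each incoming edge displaces at most one old edge. Hence
\[
|G(A\cup\{y\})-G(A)|\le(1+2\gamma)\one\{y\in B(x,3r)\}.
\]
The $i$-th increment of the Doob martingale of $G$ does not change if we subtract $G(\{X_j:j\ne i\})$ from $G$. So it is bounded by $C$, and its conditional variance is at most $CP_1(B(x,3r))\le Cr^d$. Freedman's inequality \cite{Freedman} states that a martingale with increments bounded by $b$ and total conditional variance at most $V$ deviates by $u$ or more with probability at most $2\exp(-u^2/(2V+2bu))$. Therefore
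\begin{equation}\label{eq:fluct}
P\big(|G-E[G]|>\omega\ell t/3\big)\le2e^{-c\ell t^2}.
\end{equation}

\subsubsection*{Step 2: The mean of $G$}
We show that
\begin{equation}\label{eq:mean}
\big|E[G]/(\omega\ell)-f(x)\big|\le C(r^\beta+k/\ell).
\end{equation}
Let $\varepsilon_0$ be a small constant. Suppose first that $f(z)\le r^\beta/\varepsilon_0$ for some $z\in B$. Then $f\le Cr^\beta$ on $B(x,2r)$ by \eqref{eq:growth}. Since $G$ is at most the number of sample points in $B(x,2r)$, \eqref{eq:mean} follows. So assume that $f>r^\beta/\varepsilon_0$ on $B$.

Let $W$ be the $k$-th smallest of $n-2$ independent uniform variables on $[0,1]$, with $W=1$ if $k=n-1$. Then $E[W]=k/(n-1)$ and $E[W^2]/E[W]=(k+1)/n$. Given $X_1=y$ and $X_2=y+v$, the edge $1\to2$ is present with probability $P(W>P_1(B(y,|v|)))$. Substituting $z=y+\lambda v$ gives
\[
E[G]=n\int_B\frac{E[I(z,W)]}{E[W]}\,dz,
\]
where
\[
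I(z,u)=\int_0^1\!\!\int_{|v|\le r}f(z-\lambda v)f(z+(1-\lambda)v)\,\one\{P_1(B(z-\lambda v,|v|))<u\}\,dv\,d\lambda .
\]
Fix $z\in B$ and put $s=f(z)$, $\varepsilon=r^\beta/s<\varepsilon_0$ and $b=a_z/s$. By \eqref{eq:grad}, $|b|r\le C\varepsilon^{1/\beta}\le C\sqrt\varepsilon$. For $|y|\le2r$ we have $f(z+y)=s(1+b\cdot y+O(\varepsilon))$. So, for $|v|\le r$,
\begin{align*}
f(z-\lambda v)f(z+(1-\lambda)v)&=s^2\big(1+(1-2\lambda)\,b\cdot v+O(\varepsilon)\big),\\
P_1(B(z-\lambda v,|v|))&=s\omega|v|^d\big(1-\lambda\,b\cdot v+O(\varepsilon)\big).
\end{align*}
Let $u_0=s\omega(r/2)^d$. For $u\le u_0$, define $\rho\le r/2$ by $s\omega\rho^d=u$. Along a ray with unit direction $e$, the second expansion determines the indicator unless $|v|=\rho(1+O(\sqrt\varepsilon))$. In that range $b\cdot v=\rho\,b\cdot e+O(\varepsilon)$. Thus the indicator equals $1$ for $|v|<\rho_-$ and $0$ for $|v|>\rho_+$, where
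\[
\rho_\pm=\rho\big(1+\lambda\rho\,b\cdot e/d\pm C\varepsilon\big),
\]
and $\rho_+\le r$ if $\varepsilon_0$ is small. The radial integral along this ray is therefore
\[
\frac{s^2\rho^d}{d}\left[1+\Big(\lambda+\frac{d(1-2\lambda)}{d+1}\Big)\rho\,b\cdot e+O(\varepsilon)\right].
\]
The term that is linear in $e$ integrates to zero over the sphere. So $I(z,u)=su+O(ur^\beta)$.

For $u>u_0$ we use $0\le I(z,u)\le Cs^2r^d\le Csu$, which gives $|I(z,u)-su|\le Csu^2/u_0\le Cu^2/r^d$. In both ranges, $|I(z,u)-su|\le C(ur^\beta+u^2/r^d)$. Consequently
\[
\left|\frac{E[I(z,W)]}{E[W]}-f(z)\right|\le C(r^\beta+k/\ell).
\]
The average of $f$ over $B$ is $f(x)+O(r^\beta)$, which proves \eqref{eq:mean}.

\subsubsection*{Step 3: Sampling from $\nu$}
By \eqref{eq:long}--\eqref{eq:mean}, outside an event of probability $2e^{-c\ell t^2}$,
\[
|\nu(B)/(\omega r^d)-f(x)|\le C(r^\beta+k/\ell)+t/3,
\]
and in particular $\nu(B)\le Cr^d$. The count $S(B)$ is the sum of a $\mathrm{Bin}(m,P_1(B))$ variable and a variable that is $\mathrm{Bin}(N-m,\nu(B))$ given the data. By Bernstein's inequality, each deviates from its (conditional) mean by more than $N\omega r^dt/3$ with probability at most $2e^{-cNr^dt^2}$. Since $Nr^d\ge\ell$ and $P_1(B)=\omega r^d(f(x)+O(r^\beta))$, the lemma follows.
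\end{proof}

\begin{theorem}\label{thm:rate}
For every pair in $\mathcal P(\alpha,\beta,H)$ and all admissible $n,N,m,k,K$,
\[
\Ex_n\le C\delta^{1+\alpha},\qquad\delta=\Big(\frac KN\Big)^{\beta/d}+\frac1{\sqrt L}+\frac kL .
\]
In particular, if $q=\lceil Nn^{-d/(2\beta+d)}\rceil$ and $k\le n^{\beta/(2\beta+d)}$, then $\Ex_n\le Cn^{-\beta(1+\alpha)/(2\beta+d)}$.
\end{theorem}

\begin{proof}
Since $\Ex_n\le1$, we may assume that $\delta$ is below a small constant. Let $\theta_0=1/(4H^2)$ and $r_*=r_{\theta_0}$. For $\theta\in[\theta_0,H]$, the radius $r=r_\theta$ satisfies $r\le r_*\le1$, $k\le\ell$, $r^\beta+k/\ell\le C\delta$ and $\ell\ge c/\delta^2$. Fix $x\in\Omega$ and put $\Delta=|f_1(x)-f_0(x)|\le H$. We claim that
\begin{equation}\label{eq:point}
P(\hat g(x)\ne g^*(x))\le Ce^{-c\Delta^2/\delta^2}.
\end{equation}
By enlarging $C$, we may assume that $\Delta/\delta$ exceeds a large constant.

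\subsubsection*{Case 1: $B(x,r_*)\subset\Omega$}
Take $\theta=(f_0(x)+f_1(x))/2$ and $r=r_\theta$. By \eqref{eq:vote}, an error requires $|\hat S(x)-f_1(x)|\ge\Delta/2$ or $|\hat M(x)-f_0(x)|\ge\Delta/2$. Lemma~\ref{lem:conc} with $t=\Delta/(4H)$ bounds the probability of the first event. Bernstein's inequality bounds that of the second, since $E[\hat M(x)]=f_0(x)+O(r^\beta)$.

\subsubsection*{Case 2: $B(x,r_*)\not\subset\Omega$}
The density $f_1$ vanishes somewhere in this ball. By \eqref{eq:growth}, $f_1\le C\delta\le\theta_0/2$ throughout the ball, so $f_0\ge1/(2H)$ on its intersection with $\Omega$. Thus $g^*(x)=0$, and $E[\hat M(x)]\ge2\theta_0$ for $r=r_*$. By Lemma~\ref{lem:conc} and Bernstein's inequality, $\hat M(x)\ge\theta_0>\hat S(x)$ except with probability $Ce^{-c/\delta^2}$. This proves \eqref{eq:point}.

\medskip
Finally, split the integral \eqref{eq:excess} over the sets $\{(j-1)\delta<\Delta\le j\delta\}$. The margin condition gives
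\[
\Ex_n\le C\sum_{j\ge1}(j\delta)^{1+\alpha}e^{-c(j-1)^2}\le C\delta^{1+\alpha}.\qedhere
\]
\end{proof}

The argument also covers the two other combinations of sampler and classifier raised in \cite{Ahmad}, with the window kernel in the first.

\begin{corollary}
On $\mathcal P(\alpha,\beta,H)$, the bound $\Ex_n\le C\delta^{1+\alpha}$ also holds in the following settings.
\begin{enumerate}
\item[(a)] SMOTE is followed by the kernel rule $\one\{\hat S>\hat M\}$ with a fixed radius $r$, and $\delta=r^\beta+\ell^{-1/2}+k/\ell$.
\item[(b)] Algorithm~\ref{alg} uses synthetic points $X_I+b\xi$, where $b\ge0$, $I$ is a uniform index, and $\xi$ is an independent symmetric vector with $E|\xi|^2\le H$. Here $\delta=(K/N)^{\beta/d}+L^{-1/2}+b^\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use the radius $r$ in place of both $r_\theta$ and $r_*$ above. For (b), $\nu(B(x,r))$ is an average of $n$ independent variables in $[0,1]$. Their mean is at most $H\omega r^d$, and by symmetry it equals $\omega r^d(f_1(x)+O(r^\beta+b^\beta))$. Bernstein's inequality and Step 3 give Lemma~\ref{lem:conc} with $b^\beta$ in place of $k/\ell$. The rest is unchanged.
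\end{proof}

Our class requires smooth class densities, so the lower bound of \cite{AT} does not apply to it directly. We adapt its hypercube argument.

\begin{theorem}\label{thm:lower}
Let $\alpha\beta\le1$, and let $H$ be sufficiently large in terms of $d,\alpha,\beta$. For all large $n$, all $N$, and every classifier built from the two samples, some pair in $\mathcal P(\alpha,\beta,H)$ has $\Ex_n\ge cn^{-\beta(1+\alpha)/(2\beta+d)}$.
\end{theorem}

\begin{proof}
Let $f_0$ be uniform on $\Omega=B(0,5)$. Define
\[
\psi(x)=(1-|x|^2)_+^\beta,\qquad\chi(x)=\big(1-(|x|-3)_+^\beta\big)_+^2,\qquad\bar f=(\chi+A\psi)/|\Omega|,
\]
where $A>0$ makes $\bar f$ a density. Then $\bar f=f_0$ on the annulus $\{1\le|x|\le3\}$, and $|\{0<|\bar f-f_0|\le t\}|\le C\min(1,t^{1/\beta})\le Ct^\alpha$.

Let $r=n^{-1/(2\beta+d)}$ and $J=\lceil cr^{\alpha\beta-d}\rceil$. For small $c$ and large $n$, the annulus contains $2J$ disjoint balls $B(x_j,r)$, $B(x_j',r)$. For $\tau\in\{-1,1\}^J$, set
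\[
f_1^\tau(x)=\bar f(x)+r^\beta\sum_{j=1}^J\tau_j\left[\psi\Big(\frac{x-x_j}r\Big)-\psi\Big(\frac{x-x_j'}r\Big)\right].
\]
For large $n$ these are densities. They lie in $\Sigma(\beta,H)$ for a fixed $H$, because the rescaled bumps have disjoint supports and the same H\"older seminorm as $\psi$. The bumps add at most $CJr^d\min\{1,(t/r^\beta)^{1/\beta}\}\le Ct^\alpha$ to the volume of the margin set. So all pairs $(f_0,f_1^\tau)$ belong to $\mathcal P(\alpha,\beta,H)$.

Changing one sign leaves the law of the majority sample unchanged. The $\chi^2$ divergence between the two minority densities is at most $Cr^{2\beta+d}=C/n$, so the Kullback--Leibler divergence between the two laws of the data is at most $C$. The two error probabilities of any test between them therefore sum to at least $e^{-C}/2$ \cite[Lemma~2.6]{Tsybakov}. For $x$ inside the $j$-th pair of balls, $g^*(x)$ is determined by $\tau_j$, so the prediction at $x$ is such a test. Averaging \eqref{eq:excess} over $\tau$ gives an excess risk of at least $cJr^{\beta+d}\ge cr^{\beta(1+\alpha)}$.
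\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined when the nearest neighbor rule trained on SMOTE data is consistent for all densities. In dimension at least two, the deciding quantity is $k^{d+1}(Kn/N)^{d-1}$. With bounded $k$, interpolation has the same range of consistency as duplication, and with growing $k$ it has a strictly larger one. Interpolation also has a cost, since no parameter sequences make it consistent for all distributions.

For smooth densities, $K$ should be proportional to the imbalance ratio times $n^{2\beta/(2\beta+d)}$. A wide range of $k$, including the default, then gives the fast rate of Theorem~\ref{thm:rate}. We have proved that this rate is minimax on our class only for $\alpha\beta\le1$. We also leave open the rates for minority densities that jump at the boundary of their support, and consistency without densities on the line.

\end{document}
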